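# The cost of rewriting nonlinear programming problems on Riemannian manifolds in the traditional form

Claude

*Autonomous unpublished manuscript*

**Abstract** When a manifold $\mathscr M$ is cut out by equations with independent gradients, a nonlinear program on $\mathscr M$ is a traditional nonlinear program, and the two sets of optimality conditions agree. In this paper we study how far this reduction extends. We allow any smooth equality and inequality constraints, any auxiliary variables, and any smooth proper map from the feasible set onto $\mathscr M$, through which the objective is pulled back. We require that no spurious KKT point appears and that the cone-continuity property holds. This is the weakest constraint qualification under which approximate KKT points are KKT points. For the Grassmann manifold of $k$-planes in $\mathbb R^d$ with $d\ge k^2(k+1)$, we prove that every such reformulation turns each solution into a solution set of dimension at least $k(k-1)/2$, so the Stiefel formulation is optimal. In the same range we determine the optimal value for every quotient of the Stiefel manifold by a closed subgroup of $O(k)$, and for the manifolds of fixed-rank matrices. We also show that a connected submanifold is itself the feasible set of a system with the cone-continuity property if and only if its normal bundle is trivial.

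**Keywords** Nonlinear programming · Riemannian manifold · Constraint qualification · Optimality condition · Grassmann manifold · Pontryagin class

**Mathematics Subject Classification (2020)** 90C30 · 90C46 · 65K05 · 57R20 · 57R25

## 1 Introduction

Many optimization problems are posed on a space of subspaces, flags or low-rank matrices. Their general form is

$$
\begin{aligned}
\min\quad & f(x)\\
s.t.\quad & g(x)=0,\quad h(x)\ge 0,\quad x\in\mathscr M,
\end{aligned}\tag{1.1}
$$

where $\mathscr M$ is a Riemannian manifold and $g,h$ are vector-valued. Yang, Zhang and Song (2014) established the first-order and second-order optimality conditions for (1.1). They also considered the case $\mathscr M=\{x\in\mathbb R^m\mid\Phi(x)=0\}$ with $\mathbf D\Phi$ of full row rank. There one may append $\Phi(x)=0$ to the constraints, and they showed that the linear independence constraint qualification (LICQ), the KKT conditions and the second-order conditions all agree with their traditional counterparts.

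This raises a basic question. Is nonlinear programming on manifolds more general than traditional nonlinear programming, or can the manifold always be replaced by well-behaved constraints?

The Grassmann manifold $Gr(k,d)$ of $k$-planes in $\mathbb R^d$ shows the difficulty. If a plane is represented by its orthogonal projector, the constraint $X^2=X$ has dependent gradients. If it is represented by an orthonormal basis, as in Edelman et al. (1998), the LICQ holds, but each solution becomes an orbit of dimension $k(k-1)/2$. For $k\ge2$ the second-order sufficient condition is then lost. The factorization $X=YY^\top$ of Burer and Monteiro (2003) has the same defect. One may hope that a cleverer choice of variables and constraints avoids both problems.

To study such choices together, we take a traditional feasible set $\Omega\subset\mathbb R^N$ and a smooth proper map $\pi$ from $\Omega$ onto $\mathscr M$, and replace (1.1) by

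$$
\begin{aligned}
\min\quad & f(\pi(y))\\
s.t.\quad & g(\pi(y))=0,\quad h(\pi(y))\ge 0,\quad y\in\Omega .
\end{aligned}\tag{1.2}
$$

We call this model of $\mathscr M$ *regular* if the constraints of $\Omega$ have the cone-continuity property (CCP) and if $\pi$ creates no spurious KKT point. The CCP is implied by the LICQ, by the Mangasarian–Fromovitz condition and by the usual constant rank conditions. The *redundancy* $\kappa(\mathscr M)$ is the least dimension of the fibers of $\pi$ that a regular model can achieve. Our main result (Theorem 5.1) gives, in particular,

$$
\kappa(Gr(k,d))=\frac{k(k-1)}2\qquad\text{whenever } d\ge k^2(k+1).$$

The lower bound holds near every feasible point. For $k\ge2$ it follows that no local solution of (1.2) is strict, whatever $f,g,h$ are. In the same range of $d$, the redundancy of the quotient of the Stiefel manifold by a closed subgroup $G\subseteq O(k)$ is $\dim G$. The redundancy of the rank-$k$ matrices with at least $d$ rows and columns, and of the positive semidefinite $d\times d$ matrices of rank $k$, is $k(k-1)/2$. Thus the familiar quotient formulations cannot be improved.

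Three further results complete the picture.

1. A connected submanifold of $\mathbb R^m$ is the feasible set of a system with the CCP if and only if its normal bundle is trivial (Theorem 4.1). So weak constraint qualifications of this kind describe no more manifolds than the LICQ does.
2. If the fundamental group of $\mathscr M$ is finite, then $\kappa(\mathscr M)=0$ if and only if its universal cover is stably parallelizable (Theorem 4.2).
3. Redundant equations do not help. Consider equality models without spurious KKT points whose feasible set is a connected manifold with the expected tangent spaces. For the manifolds of Theorem 5.1, with $d$ sufficiently large, their KKT matrices have nullity at least that of the quotient formulation (Theorem 5.2). The CCP is not assumed here.

We now describe the closest earlier work. Intrinsic constraint qualifications were studied by Bergmann and Herzog (2019) and Andreani et al. (2024a), and they remain a basic tool for algorithms on manifolds (see, e.g., Birgin et al. (2026)). Andreani et al. (2024b) showed that, for a given description of $\mathscr M$, Riemannian constant rank conditions can be weaker than the Euclidean ones. Our statements concern all descriptions at once. Levin, Kileel and Boumal (2025) characterized when a given smooth parametrization maps stationary points to stationary points, and our condition on spurious KKT points is their property "$1\Rightarrow1$".

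It is classical that equations satisfying the LICQ trivialize the normal bundle (see Milnor and Stasheff (1974), Bochnak and Kucharz (1996)). The local removal of redundant constraints under constant rank conditions appears in Lu (2011) and Andreani et al. (2012). The Koszul complexes in Section 5 are a standard tool in the theory of transformation groups (see Allday and Puppe (1993)). To our knowledge, no lower bound on redundancy valid for all regular reformulations was previously available.

The paper is arranged as follows. Section 2 fixes the definitions. Section 3 shows that the feasible set of a regular model has a dense smooth part, which is stably parallelizable and along which homotopies can be lifted. Section 4 treats models without redundancy. Section 5 proves the sharp lower bound, and Section 6 concludes.

## 2 Preliminaries and Notation

All manifolds, functions and maps are of class $C^\infty$. The manifold $\mathscr M$ is connected, has no boundary, and has dimension $n\ge1$.

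Let $U\subseteq\mathbb R^N$ be open, let $c_i:U\to\mathbb R$, $i\in\mathscr E\cup\mathscr I$, be finitely many functions, and put

$$
\Omega=\{y\in U\mid c_i(y)=0\ (i\in\mathscr E),\quad c_i(y)\ge0\ (i\in\mathscr I)\}.\tag{2.1}
$$

The active set at $y\in\Omega$ is $\mathscr A(y)=\{i\mid c_i(y)=0\}$. Note that $\mathscr A(z)\subseteq\mathscr A(y)$ for all $z\in\Omega$ near $y$. For $z\in U$, define the closed convex cone

$$
K_y(z)=\Big\{\sum_{i\in\mathscr A(y)}\lambda_i\nabla c_i(z)\ \Big|\ \lambda_i\ge0\text{ for }i\in\mathscr I\Big\}.
$$

A point $y\in\Omega$ is a *KKT point* of an objective $F$ if $\nabla F(y)\in K_y(y)$. It is an *approximate KKT (AKKT) point* if there are $z_j\to y$ and $w_j\in K_y(z_j)$ with $\nabla F(z_j)-w_j\to0$. This is the limiting form of the usual stopping test of a solver. Every local minimizer is an AKKT point (see Andreani et al. (2011)).

The *CCP* holds at $y$ if

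$$
z_j\to y,\quad w_j\in K_y(z_j),\quad w_j\to w\quad\Longrightarrow\quad w\in K_y(y).\tag{2.2}
$$

By Andreani et al. (2016), (2.2) holds if and only if, for every objective, $y$ is a KKT point whenever it is an AKKT point. In particular, under the CCP every local minimizer is a KKT point.

**Definition 2.1** A *model* of $\mathscr M$ is a system (2.1) together with a smooth map $\pi$ from a neighborhood of $\Omega$ to $\mathscr M$ whose restriction to $\Omega$ is surjective and proper. The model is *regular* if

- (R1) the CCP holds at every point of $\Omega$, and
- (R2) for every function $f$ on $\mathscr M$ and every KKT point $y$ of $f\circ\pi$ on $\Omega$, we have $\operatorname{grad}f(\pi(y))=0$.

The *redundancy* $\kappa(\mathscr M)$ is the least $\ell$ such that some regular model has all its fibers of topological dimension at most $\ell$.

Preimages under $\pi$ are always taken in $\Omega$. If $\mathscr M$ is compact, properness just means that $\Omega$ is compact. If $\mathscr M\subseteq\mathbb R^m$ and $\pi$ is given as a map into $\mathbb R^m$, we compose it with a tubular retraction, which does not change it on $\Omega$. Since $\operatorname{grad}f(\pi(y))$ can be any tangent vector, (R2) is equivalent to

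$$
\eta\in T_{\pi(y)}\mathscr M,\quad \mathbf D\pi(y)^*\eta\in K_y(y)\quad\Longrightarrow\quad\eta=0.\tag{2.3}
$$

**Remark 2.1** Some conditions of this kind are necessary to exclude trivial answers. A disjoint union of open coordinate balls satisfies (R1) and (R2) with discrete fibers, but it need not be proper. Closed balls restore properness, but their boundaries violate (R2). Example 4.1 shows what happens without (R1).

We write $St(k,d)=\{Y\in\mathbb R^{d\times k}\mid Y^\top Y=I_k\}$ for the Stiefel manifold. It is $(d-k-1)$-connected. A manifold is *stably parallelizable* if its tangent bundle becomes trivial after a trivial bundle is added.

Cohomology has real coefficients. For a real vector bundle $V$, let $p(V)=\sum_ip_i(V)t^i$ be its total Pontryagin class, where $p_i(V)\in H^{4i}$ and $t$ is a formal variable. We use the following facts (see Milnor and Stasheff (1974)):

- $p$ is natural under pull-back, and $p(V\oplus V')=p(V)p(V')$;
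- $p_i(V)=0$ if $2i>\operatorname{rank}V$;
- an oriented plane bundle with Euler class $e$ has $p=1+e^2t$.

## 3 The feasible set of a regular model

The set $\Omega$ may have corners and cusps. We therefore work with its subset

$$
\Omega^\circ=\{y\in\Omega\mid K_y(y)\text{ is a linear subspace}\}.
$$

### 3.1 The smooth part

**Lemma 3.1** *Suppose that the CCP holds on $\Omega$. Then $\Omega^\circ$ is open and dense in $\Omega$, and each connected component $S$ of $\Omega^\circ$ has the following properties.*

(i) *$S$ is an embedded submanifold, $\mathscr A(y)$ equals a fixed set $\mathscr A$ on $S$, and $K_y(y)=(T_yS)^\perp$ for $y\in S$.*

(ii) *There is $\mathscr B\subseteq\mathscr A$ such that $\{\nabla c_i(y)\}_{i\in\mathscr B}$ is a basis of $(T_yS)^\perp$ at every $y\in S$. In particular, $S$ is stably parallelizable.*

(iii) *If $y\in\Omega$ is a limit of points of $S$ and $\mathscr A(y)=\mathscr A$, then $y\in S$.*

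*Proof* Fix $y\in\Omega^\circ$. Put $\mathscr A=\mathscr A(y)$, $L=K_y(y)$ and $q=\dim L$, and let $\Pi$ be the orthogonal projection onto $L$.

A finite family that positively spans $L$ still does so after a small perturbation within $L$. Hence $\Pi K_y(z)=L$ for $z$ near $y$. Moreover, $K_y(z)\cap L^\perp=\{0\}$ for $z$ near $y$, since otherwise (2.2) would produce a unit vector in $L\cap L^\perp$.

Given $w\in K_y(z)$, choose $w'\in K_y(z)$ with $\Pi w'=-\Pi w$. Then $w+w'\in K_y(z)\cap L^\perp$, so $w'=-w$. Thus $K_y(z)$ is a subspace, and $\Pi$ maps it isomorphically onto $L$. It follows that $c_{\mathscr A}=(c_i)_{i\in\mathscr A}$ has constant rank $q$ on a neighborhood of $y$ in $\mathbb R^N$.

By the constant rank theorem, $c_{\mathscr A}$ maps a small neighborhood of $y$ submersively onto a $q$-dimensional submanifold $\Gamma$ through $0$. Let

$$
\mathscr C=\{a\in\mathbb R^{\mathscr A}\mid a_i=0\ (i\in\mathscr E),\ a_i\ge0\ (i\in\mathscr I)\}.
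$$

If $\mathbf Dc_{\mathscr A}(y)v\in\mathscr C$, then $\langle w,v\rangle\ge0$ for all $w\in L$. So $v\perp L$ and $\mathbf Dc_{\mathscr A}(y)v=0$. Therefore $T_0\Gamma\cap\mathscr C=\{0\}$, and $0$ is isolated in $\Gamma\cap\mathscr C$. Consequently $\Omega$ coincides with $\{c_{\mathscr A}=0\}$ near $y$. This proves that $\Omega^\circ$ is open, and it proves (i).

For $z\in S$ near $y$, the range of $\mathbf Dc_{\mathscr A}(z)$ is $T_0\Gamma$. The range is thus locally constant, hence constant, on $S$. Choose $q$ coordinates of $\mathbb R^{\mathscr A}$ that are linearly independent on this range. Their indices form the set $\mathscr B$ in (ii).

To prove density, take a nonempty relatively open subset of $\Omega$, and choose in it a point $y$ with the fewest active constraints. The active set is constant near $y$, so $y$ is a local minimizer of $-c_i$ for each $i\in\mathscr A(y)$. Hence $-\nabla c_i(y)\in K_y(y)$, and $y\in\Omega^\circ$.

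Finally, let $z_j\in S$ tend to $y\in\Omega$ with $\mathscr A(y)=\mathscr A$. For $i\in\mathscr A$ we have $-\nabla c_i(z_j)\in K_{z_j}(z_j)=K_y(z_j)$. By (2.2), $y\in\Omega^\circ$. Since $S$ is closed in $\Omega^\circ$, (iii) follows. ∎

### 3.2 Lifting of homotopies

In a regular model, (2.3) and Lemma 3.1 (i) show that $\pi|_S$ is a submersion. It need not be proper, but the next lemma serves as a substitute.

**Lemma 3.2** *Consider a regular model and a compact set $Q\subseteq\mathscr M$. There is $C>0$ with the following property. Let $S$ be a component of $\Omega^\circ$, let $Z$ be a closed manifold (possibly a point), and let $\phi:Z\times[0,1]\to Q$ be smooth with $\|\partial_t\phi\|\le\beta$, where $\beta>0$. Then every smooth $\sigma_0:Z\to S$ with $\pi\circ\sigma_0=\phi(\cdot,0)$ extends to a smooth map $\sigma:Z\times[0,1]\to S$ such that*

$$
\pi\circ\sigma=\phi\quad\text{and}\quad\|\partial_t\sigma\|\le C\beta .
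$$

*Proof* We first find $C_0>0$ such that, for every $z\in\Omega^\circ\cap\pi^{-1}(Q)$ and $\xi\in T_{\pi(z)}\mathscr M$, some $v\in T_z\Omega^\circ$ satisfies

$$
\mathbf D\pi(z)v=\xi,\qquad\|v\|\le C_0\|\xi\|,\qquad\langle\nabla c_i(z),v\rangle\ge-C_0\|\xi\|c_i(z)\quad(i\notin\mathscr A(z)).\tag{3.1}
$$

Since $\pi^{-1}(Q)$ is compact, it suffices to do this for $z$ near a given $y\in\Omega$. There is $\varepsilon>0$ such that

$$
\operatorname{dist}\big(\mathbf D\pi(z)^*\eta,\,K_y(z)\big)\ge\varepsilon\|\eta\|\qquad\text{for all }\eta\in T_{\pi(z)}\mathscr M\tag{3.2}
$$

and all $z\in\Omega$ near $y$. Otherwise a limit of unit vectors $\eta$, together with (2.2), would contradict (2.3).

Let

$$
B_z=\{v\mid\|v\|\le1,\ \langle w,v\rangle\ge0\text{ for all }w\in K_y(z)\}.
$$

The support function of the compact convex set $\mathbf D\pi(z)B_z$ at $\eta$ equals $\operatorname{dist}(-\mathbf D\pi(z)^*\eta,K_y(z))$. By (3.2), this set contains the ball of radius $\varepsilon$. So there is $v$ with $\mathbf D\pi(z)v=\xi$, $\|v\|\le\|\xi\|/\varepsilon$ and $\langle w,v\rangle\ge0$ on $K_y(z)$.

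If $z\in\Omega^\circ$, then $K_y(z)$ contains the normal space $K_z(z)$, so $v\in T_z\Omega^\circ$. For $i\in\mathscr A(y)\setminus\mathscr A(z)$ we have $\langle\nabla c_i(z),v\rangle\ge0$. For $i\notin\mathscr A(y)$, the function $c_i$ is bounded away from zero near $y$. This proves (3.1).

Put $C=2C_0$, and let $\mathscr A$ be the active set on $S$. Since $\pi|_S$ is a submersion,

$$
\Sigma=\{(\zeta,t,z)\in Z\times[0,1]\times S\mid\pi(z)=\phi(\zeta,t)\}
$$

is a manifold with boundary, and its tangent vectors of the form $(0,1,v)$ make up a smooth affine bundle. By (3.1), each fiber of this bundle contains a vector with

$$
\|v\|<C\beta,\qquad\langle\nabla c_i(z),v\rangle>-C\beta\,c_i(z)\quad(i\notin\mathscr A).
$$

These conditions are open and convex. A partition of unity therefore gives a smooth vector field $(0,1,v)$ on $\Sigma$ that satisfies them everywhere.

Along its trajectory from $(\zeta,0,\sigma_0(\zeta))$ we have $c_i(z(t))\ge e^{-C\beta}c_i(z(0))>0$ for $i\notin\mathscr A$. Every limit point of $z(t)$ thus lies in $\pi^{-1}(Q)$ and has active set $\mathscr A$. By Lemma 3.1 (iii) it belongs to $S$. Hence the trajectory stays in a compact subset of $\Sigma$ and reaches $t=1$. The flow defines $\sigma$. ∎

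**Corollary 3.1** *In a regular model, every component of $\Omega^\circ$ is mapped onto $\mathscr M$, and $\Omega^\circ\cap\pi^{-1}(x)$ is dense in $\pi^{-1}(x)$ for every $x\in\mathscr M$.*

*Proof* The first assertion follows by lifting paths. For the second, let $\pi(y)=x$ and take $z_j\in\Omega^\circ$ tending to $y$. Lift a short geodesic from $\pi(z_j)$ to $x$, starting at $z_j$. By the speed bound in Lemma 3.2, the end points of the lifts tend to $y$. ∎

## 4 Reformulations without redundancy

We begin with the case in which no variable is added.

**Theorem 4.1** *For a connected embedded submanifold $\mathscr M\subseteq\mathbb R^m$, the following are equivalent.*

(i) *$\mathscr M$ is the feasible set of a system (2.1) that has the CCP at every point.*

(ii) *$\mathscr M$ is the zero set of a map $\Phi$, defined on a neighborhood of $\mathscr M$, with $\mathbf D\Phi$ of full row rank.*

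(iii) *The normal bundle of $\mathscr M$ is trivial.*

*Proof* Assume (i) and let $y\in\mathscr M$. Each active constraint attains a minimum over $\mathscr M$ at $y$, so its gradient is a normal vector. Conversely, each normal vector is the gradient at $y$ of a function vanishing on $\mathscr M$ near $y$. Since local minimizers are KKT points, it belongs to $K_y(y)$. Hence $\Omega^\circ=\mathscr M$, and Lemma 3.1 (ii) gives (iii).

Under (iii), a tubular neighborhood of $\mathscr M$ is diffeomorphic to $\mathscr M\times\mathbb R^{m-n}$, and the second projection gives (ii). Finally, (ii) implies (i) because the LICQ implies the CCP. ∎

**Corollary 4.1** *Let $1\le k\le d-1$, and regard $Gr(k,d)$ as the set of symmetric projectors of rank $k$. Suppose that $(k,d)$ is not one of the pairs with $k\in\{1,d-1\}$ and $d\in\{2,4,8\}$. Then every smooth system (2.1) with feasible set $Gr(k,d)$ has, for some objective, an AKKT point that is not a KKT point. For the excluded pairs there is a system satisfying the LICQ.*

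*Proof* By Trew and Zvengrowski (1984), the excluded pairs are exactly those for which $Gr(k,d)$ is stably parallelizable. For these pairs the normal bundle in the symmetric matrices is stably trivial and has rank greater than $\dim Gr(k,d)$, so it is trivial. Now apply Theorem 4.1. ∎

**Example 4.1** The constraints $X^2=X$ and $\operatorname{tr}X=k$ describe $Gr(k,d)$, and their linearization gives exactly the tangent space. Let $X$ be feasible and $0<\varepsilon<1/2$. At $X+\varepsilon I$, the derivative of $X\mapsto X^2-X$ on symmetric matrices has the eigenvalues $2\varepsilon$ and $2\varepsilon\pm1$, so it is invertible. Thus every feasible point is an AKKT point of every objective. Outside the excluded pairs, Corollary 4.1 shows that no other choice of constraints restores the CCP.

We next allow auxiliary variables and ask whether solutions can remain isolated.

**Theorem 4.2** *Suppose that the fundamental group of $\mathscr M$ is finite. The following are equivalent.*

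(i) *$\kappa(\mathscr M)=0$.*

(ii) *In some regular model, some fiber has an isolated point.*

(iii) *The universal cover $\widetilde{\mathscr M}$ is stably parallelizable.*

*Proof* Under (i) or (ii), some component $S$ of $\Omega^\circ$ has dimension $n$; in case (ii) this uses Corollary 3.1. Then $\pi|_S$ is a local diffeomorphism along which all smooth paths lift, so it is a covering map. Hence $\widetilde{\mathscr M}$ covers $S$, and (iii) follows from Lemma 3.1 (ii).

Under (iii), embed $\widetilde{\mathscr M}$ in a Euclidean space. After extra coordinates are added, its normal bundle is trivial, so it is defined by equations satisfying the LICQ. The covering map is finite, hence proper, and it extends to a tubular neighborhood. This is a regular model with finite fibers, which gives (i) and (ii). ∎

For $2\le k\le d-2$, the universal cover of $Gr(k,d)$ is the oriented Grassmannian. It is stably parallelizable exactly when $(k,d)$ is $(2,4)$ or $(3,6)$ (see Miatello and Miatello (1982), Sankaran and Zvengrowski (1987)). So $\kappa(Gr(k,d))=0$ for these two pairs and is positive for all the others in this range. In particular, the next theorem needs some restriction on $d$.

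## 5 The case of Stiefel quotients and fixed-rank matrices

Let $d>k\ge1$. Throughout this section, $(\mathscr M,G)$ is one of the following pairs.

- (a) $\mathscr M=St(k,d)/G$, where $G$ is a closed subgroup of $O(k)$. This includes the Grassmann manifolds, the oriented Grassmann manifolds and the flag manifolds.
- (b) $\mathscr M$ is the set of positive semidefinite $d\times d$ matrices of rank $k$, and $G=O(k)$.
- (c) $\mathscr M$ is the set of $d\times d'$ matrices of rank $k$, where $d'\ge d$, and $G=O(k)$.

**Theorem 5.1** *If $d\ge k^2(k+1)$, then $\kappa(\mathscr M)=\dim G$. Moreover, in any regular model of $\mathscr M$, every neighborhood of every $y\in\Omega$ contains a submanifold of dimension at least $\dim G$ that lies in the fiber $\pi^{-1}(\pi(y))$.*

The objective of (1.2), and its constraints involving $g$ and $h$, are constant on each fiber. So we obtain the following consequence.

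**Corollary 5.1** *Suppose that $d\ge k^2(k+1)$ and $\dim G>0$. For every regular model and all $f,g,h$, problem (1.2) has no strict local solution. Hence the traditional second-order sufficient condition holds at none of its feasible points.*

### 5.1 The standard models and the tangent bundle

The upper bound in Theorem 5.1 is attained by the usual models:

- in case (a), $\Omega=St(k,d)$ and $\pi$ is the quotient map;
- in case (b), $\Omega$ is the open set of $d\times k$ matrices of full rank and $\pi(Y)=YY^\top$;
- in case (c), $\Omega$ consists of the pairs $(Y,Z)$ with $Y\in St(k,d)$ and $Z\in\mathbb R^{d'\times k}$ of full rank, and $\pi(Y,Z)=YZ^\top$.

In each case the LICQ holds, and $\pi$ is a proper submersion with fibers diffeomorphic to $G$. These models are therefore regular.

For the lower bound we need the tangent bundle of $\mathscr M$. The group $G$ acts on $St(k,d)$ by right multiplication and on $\mathbb R^{k\times k}$ by conjugation. Each representation of $G$ defines a $G$-equivariant vector bundle over $St(k,d)$, which we denote by the same symbol.

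**Lemma 5.1** *There are a $G$-invariant smooth map $j:St(k,d)\to\mathscr M$, an integer $\nu\ge d$ and a $G$-invariant subspace $W\subseteq\mathbb R^{k\times k}$ such that, as equivariant bundles,*

$$
j^*T\mathscr M\oplus W\cong(\mathbb R^k)^{\oplus\nu}.\tag{5.1}
$$

*Proof* In case (a), let $j$ be the quotient map. The normal space of $St(k,d)$ at $Y$ is $\{YA\mid A=A^\top\}$. The tangent space of the orbit is $\{YA\mid A\in\mathfrak g\}$, where $\mathfrak g$ is the Lie algebra of $G$. The orthogonal complement of these two spaces in $\mathbb R^{d\times k}$ is identified with $T_{j(Y)}\mathscr M$. So we take $\nu=d$ and let $W$ be the sum of $\mathfrak g$ and the symmetric matrices.

In case (b), let $j(Y)=YY^\top$. The map $Z\mapsto ZY^\top+YZ^\top$ from $\mathbb R^{d\times k}$ onto the tangent space has kernel $\{YA\mid A=-A^\top\}$. We take $\nu=d$ and let $W$ be the skew-symmetric matrices.

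In case (c), let $\hat Y\in\mathbb R^{d'\times k}$ be $Y$ padded with zero rows, and let $j(Y)=Y\hat Y^\top$. The map $(Z,Z')\mapsto Z\hat Y^\top+YZ'^\top$ onto the tangent space has kernel $\{(YA,-\hat YA^\top)\mid A\in\mathbb R^{k\times k}\}$. We take $\nu=d+d'$ and $W=\mathbb R^{k\times k}$. ∎

### 5.2 A lower bound for the dimension of the fibers

In this subsection, assume that $\dim G>0$. Let $\pi:S\to\mathscr M$ be a surjective submersion with fibers of dimension $\ell$, along which smooth homotopies of closed manifolds can be lifted.

Let $G_0$ be the identity component of $G$. Let $\mathbb T\subseteq G_0$ be a maximal torus, of dimension $r$, so that $1\le r\le k/2$. Define

$$
P=\{(z,Y)\in S\times St(k,d)\mid\pi(z)=j(Y)\},\qquad X=P/\mathbb T .
$$

The group $G$ acts freely on the manifold $P$, so $P\to X$ is a principal torus bundle. The Euler classes of its $r$ circle factors define a ring homomorphism

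$$
\chi:R=\mathbb R[x_1,\dots,x_r]\to H^*(X),\qquad\chi(x_i)\in H^2(X).
$$

**Lemma 5.2** *Suppose that $\ker\chi$ contains homogeneous polynomials $\theta_1,\dots,\theta_r$ of degree $\delta\ge1$ whose only common complex zero is $0$. If*

$$
\dim G+2r(\delta-1)\le d-k-1,\tag{5.2}
$$

*then $\ell\ge\dim G$.*

*Proof* We start with two observations. The first is

$$
H^i(P)=0\qquad\text{for }\ell<i\le d-k-1.\tag{5.3}
$$

By Thom (1954), the real homology of $P$ in degree $i$ is spanned by smooth maps $(\sigma,\tau):Z\to P$ from closed oriented $i$-manifolds. Since $St(k,d)$ is $(d-k-1)$-connected, there is a smooth homotopy $\tau_t$ from $\tau$ to a constant $Y_0$. Lifting $j\circ\tau_t$ to $S$ deforms $(\sigma,\tau)$, within $P$, into the $\ell$-dimensional manifold $\pi^{-1}(j(Y_0))\times\{Y_0\}$. Its homology class is therefore zero, and (5.3) follows.

The second observation is

$$
H^{\dim G-r}(X)\ne0.\tag{5.4}
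$$

Indeed, an orbit of $G_0$ in $P$ gives a copy of $G_0/\mathbb T$ in $X$. This is a closed orientable manifold of dimension $\dim G-r$. By Borel (1953), its real cohomology is generated by the restrictions of the classes $\chi(x_i)$. So its top class comes from $X$.

Now give each $x_i$ degree $2$. Choose a connection on $P\to X$, with curvature forms $\omega_1,\dots,\omega_r$. The substitution $x_i\mapsto\omega_i$ makes the de Rham complex $\mathscr F$ of $X$ a differential graded $R$-algebra. For a finitely generated graded $R$-module $Q$, choose a finite graded free resolution $F_\bullet$ and put

$$
\mathscr H^*(Q)=H^*(\mathscr F\otimes_RF_\bullet).
$$

Here the total degree is the form degree, plus the internal degree, minus the homological degree. The result does not depend on the resolution, and short exact sequences of modules give long exact sequences.

Take first $Q=\mathbb R=R/(x_1,\dots,x_r)$. Its Koszul resolution gives the complex $\mathscr F\otimes\Lambda(\alpha_1,\dots,\alpha_r)$ with $\deg\alpha_i=1$ and $\mathrm d\alpha_i=\omega_i$. This is the complex of $\mathbb T$-invariant forms on $P$. Hence $\mathscr H^*(\mathbb R)=H^*(P)$.

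Next take $Q=R/(\theta_1,\dots,\theta_r)$. The $\theta_i$ form a regular sequence, so $Q$ is finite-dimensional and is concentrated in degrees from $0$ to $s=2r(\delta-1)$. Filter $Q$ by degree. The successive quotients are sums of copies of $\mathbb R$ placed in degrees $e\in[0,s]$. Therefore $\mathscr H^i(Q)=0$ whenever $H^{i-e}(P)=0$ for all such $e$. If $\ell<\dim G$, then (5.2) and (5.3) give

$$
\mathscr H^{\dim G+s}(Q)=0.\tag{5.5}
$$

On the other hand, the Koszul resolution of $Q$ gives the complex $\mathscr F\otimes\Lambda(\zeta_1,\dots,\zeta_r)$ with $\deg\zeta_i=2\delta-1$ and $\mathrm d\zeta_i=\theta_i(\omega)$. Since $\theta_i\in\ker\chi$, we have $\theta_i(\omega)=\mathrm d\beta_i$ for some $\beta_i\in\mathscr F$. Replacing the generator $\zeta_i$ by the closed element $\zeta_i-\beta_i$ shows that

$$
\mathscr H^*(Q)\cong H^*(X)\otimes\Lambda(\zeta_1,\dots,\zeta_r).
$$

By (5.4), this is nonzero in degree $(\dim G-r)+r(2\delta-1)=\dim G+s$. This contradicts (5.5). ∎

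To find elements of $\ker\chi$, we compute Pontryagin classes. Let $\rho=\lfloor k/2\rfloor$. The representation $\mathbb R^k$ of $\mathbb T$ splits into $\rho$ planes, and a trivial line if $k$ is odd. Denote the weights of the planes by $\mu_1,\dots,\mu_\rho$, regarded as linear forms in $x$. Since the representation is faithful, their only common complex zero is $x=0$.

Up to sign, every nonzero weight of $W$ belongs to the list

$$
\mathscr L:\qquad\mu_i,\quad2\mu_i,\quad\mu_i\pm\mu_{i'}\ \ (i<i'),
$$

which has $J=\rho^2+\rho$ entries. Hence the bundles over $X$ associated with $\mathbb R^k$ and $W$ have Pontryagin classes $\chi(b)$ and $\chi(a)$, where

$$
b(t)=\prod_{i=1}^\rho(1+\mu_i^2t),\qquad a(t)=\prod_{\alpha\in\mathscr L}(1+\alpha^2t)^{m_\alpha},\qquad m_\alpha\ge0,\quad\sum_\alpha m_\alpha\le\frac{k^2}2 .
$$

Put

$$
u(t)=\frac{a(t)}{b(t)^\nu}=\sum_{i\ge0}u_it^i,
$$

where $u_i$ is a homogeneous polynomial of degree $2i$ in $x$.

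Let $V=\ker\mathbf D\pi\subseteq TS$, a bundle of rank $\ell$. We have $TS\cong V\oplus\pi^*T\mathscr M$. Pulling this back by the projection $X\to S$ and using (5.1), we obtain

$$
p(V)=\chi(u)\,p(TS)\qquad\text{in }H^*(X)[[t]].\tag{5.24}
$$

We refer to this identity as the *Pontryagin identity*.

Finally, write $u=\prod_{\alpha\in\mathscr L}(1+\alpha^2t)^{e_\alpha}$ with integer exponents. Logarithmic differentiation in $t$ gives

$$
A\,u'=B\,u,\qquad A=\prod_{\alpha\in\mathscr L}(1+\alpha^2t),\qquad B=\sum_{\alpha\in\mathscr L}e_\alpha\alpha^2\frac{A}{1+\alpha^2t}.\tag{5.6}
$$

Here $A(0)=1$, $\deg_tA\le J$ and $\deg_tB\le J-1$. It is essential that these degree bounds do not depend on $d$.

### 5.3 Proof of Theorem 5.1

By Corollary 3.1 and the upper bound in Section 5.1, it suffices to show that $\ell=\dim S-n\ge\dim G$ for every component $S$ of $\Omega^\circ$. Suppose that $\ell<\dim G$. By Lemma 3.2, Section 5.2 applies to $\pi|_S$.

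By Lemma 3.1 (ii), $p(TS)=1$. The Pontryagin identity then shows that $u_i\in\ker\chi$ whenever $2i>\ell$. With $i_0=\lceil\dim G/2\rceil$, we conclude that

$$
\mathfrak a=(u_{i_0},u_{i_0+1},\dots,u_{i_0+J-1})\subseteq\ker\chi .
$$

We claim that the only complex zero of $\mathfrak a$ is $0$. Comparing the coefficients of $t^{i-1}$ in (5.6) expresses $iu_i$ as a combination of $u_{i-1},\dots,u_{i-J}$ with polynomial coefficients. So at a zero $x$ of $\mathfrak a$, all $u_i$ with $i\ge i_0$ vanish, and $u(t)$ is a nonzero polynomial in $t$. From $a=b^\nu u$ we get $\nu\deg_tb\le k^2/2$ at this $x$. Since $\nu\ge d>k^2/2$, it follows that $b=1$. Thus all $\mu_i(x)$ vanish, and $x=0$.

Let $\delta=2(i_0+J-1)$, the largest polynomial degree among the generators. Multiplying the generators by monomials, we see that the homogeneous polynomials of degree $\delta$ in $\mathfrak a$ also have no common zero other than $0$. Choose $\theta_1,\dots,\theta_r$ among them successively, so that none vanishes identically on a positive-dimensional component of the zero set of its predecessors. This is possible because a real vector space is not a finite union of proper subspaces. The only common zero of $\theta_1,\dots,\theta_r$ is then $0$.

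It remains to check (5.2). We have $2i_0\le\dim G+1$, $\dim G\le k(k-1)/2$ and $2J\le k^2/2+k$. Hence

$$
\delta-1\le k^2+\frac k2-2 .
$$

Since $2r\le k$ and $d\ge k^3+k^2$, it follows that

$$
\dim G+2r(\delta-1)\le k^3+k^2-\frac{5k}2\le d-k-1 .
$$

Lemma 5.2 now gives $\ell\ge\dim G$, a contradiction. ∎

### 5.4 Models with redundant equations

One may prefer to give up the CCP and accept dependent gradients, as in Example 4.1. We call a model *clean* if

- it has only equality constraints, $c(y)=0$;
- $\Omega$ is a connected embedded submanifold with $T_y\Omega=\ker\mathbf Dc(y)$ for all $y\in\Omega$; and
- (R2) holds.

In a clean model, $\pi|_\Omega$ is a proper submersion, hence a fiber bundle by Ehresmann's theorem. Let $\ell$ be the dimension of its fibers, and let $e=|\mathscr E|-\operatorname{rank}\mathbf Dc$. The multipliers at any KKT point form an affine space of dimension $e$. The KKT matrix of $f\circ\pi$ at such a point, with Lagrangian $\mathcal L$, is

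$$
\begin{pmatrix}\nabla^2_{yy}\mathcal L&\mathbf Dc^\top\\ \mathbf Dc&0\end{pmatrix}.
$$

**Theorem 5.2** *For all integers $k\ge1$ and $e_0\ge0$ there is $d_1(k,e_0)$ such that, if $d\ge d_1(k,e_0)$, every clean model of $\mathscr M$ has $\ell\ge\dim G$ or $e>e_0$. In particular, if $d\ge d_1(k,k(k-1)/2)$, the KKT matrix of every clean model has nullity at least $\dim G$ at every KKT point of every objective $f\circ\pi$.*

*Proof* Suppose that $\ell<\dim G$ and $e\le e_0$, and apply Section 5.2 with $S=\Omega$. The cokernel $E$ of $\mathbf Dc$ is a bundle of rank $e$ over $S$. The exact sequence

$$
0\to TS\to\mathbb R^N\to\mathbb R^{\mathscr E}\to E\to0
$$

gives $p(TS)=p(E)$. Put $v(t)=p(V)$ and $w(t)=p(E)$. Both are polynomials in $t$ with constant term $1$ and degree at most $m_0=\max(k^2,e_0)$. The Pontryagin identity reads $v=\chi(u)w$, so (5.6) yields

$$
A\,(v'w-vw')=B\,vw\qquad\text{in }H^*(X)[t],\tag{5.7}
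$$

where we omit $\chi$ from the notation.

Regard the $2m_0$ nonconstant coefficients of $v$ and $w$ as indeterminates. The coefficients of $t$ in the difference of the two sides of (5.7) generate an ideal $\mathfrak b$. It lies in a polynomial ring with at most $k+2m_0$ variables, and its generators have degree at most $2J+2$.

At a complex zero of $\mathfrak b$, the power series $v/w$ and $u$ have the same logarithmic derivative and the same constant term. Hence $vb^\nu=aw$. If $d>k^2/2+m_0$, comparison of degrees gives $b=1$, and so $x=0$.

The effective Nullstellensatz (Kollár (1988)) states that a polynomial vanishing on the complex zeros of an ideal has a power in that ideal, with an exponent bounded in terms of the number of variables and the degrees of the generators. So $x_1^\delta,\dots,x_r^\delta\in\mathfrak b$ for some $\delta$ depending only on $k$ and $e_0$. By (5.7), these powers belong to $\ker\chi$. Once $d$ is also large enough for (5.2), Lemma 5.2 gives $\ell\ge\dim G$, a contradiction.

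For the last assertion, it suffices to show that the nullity is at least $\ell+e$. The kernel contains the $e$-dimensional space of pairs $(0,\lambda)$ with $\mathbf Dc^\top\lambda=0$. By (R2), $\operatorname{grad}f(\pi(y))=0$ at a KKT point $y$. Therefore

$$
\langle\nabla^2_{yy}\mathcal L\,\xi,\xi'\rangle=\big\langle\operatorname{Hess}f(\pi(y))[\mathbf D\pi(y)\xi],\,\mathbf D\pi(y)\xi'\big\rangle\qquad\text{for all }\xi,\xi'\in T_y\Omega .
$$

For $\xi\in V_y$, this shows that $\nabla^2_{yy}\mathcal L\,\xi$ lies in the range of $\mathbf Dc^\top$. Each such $\xi$ thus extends to a kernel vector, which gives $\ell$ further dimensions. ∎

In the Stiefel model of case (a), the nullity equals $\dim G$ whenever the Riemannian Hessian of $f$ is nonsingular. So the bound on the nullity is sharp.

## 6 Conclusion

Riemannian and traditional optimality conditions agree in every chart, but this agreement does not extend to a single global formulation without loss. For Stiefel quotients and fixed-rank matrices with $d\ge k^2(k+1)$, every regular model has at least as much redundancy as the standard quotient model. When $\dim G>0$, a nondegenerate solution on the manifold is therefore degenerate in every such model. In this sense, nonlinear programming on manifolds is strictly more general than traditional nonlinear programming.

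We do not know whether the threshold $k^2(k+1)$ is sharp, and we have not determined $\kappa$ in general below it. Our results also concern only reformulations that pull the objective back unchanged. They do not apply to methods that add a penalty term to it, such as the constraint dissolving approach of Xiao et al. (2024).
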